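\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bw}{\bm{w}}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\EF}{\mathcal{F}}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Rgo}{R^{\mathrm{go}}}
\newcommand{\Csuf}{C_{\mathrm{suf}}}
\newcommand{\wmin}{w_{\min}}

\title{A Short Proof of Rate-optimality\\ for Anytime Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best arm identification with $K$ arms when the sampling budget is not known in advance. The main theorem of Komiyama, Jang and Honda states that their closed-form algorithm, Almost Tracking, is minimax optimal up to a constant factor for the risk measure $H_1$. We give a short, self-contained proof from one supermartingale and one elementary inequality. It yields an explicit finite-time bound for every batch size $N\ge 2K$, with a constant that does not depend on the tuning parameter. We also examine their companion theorem for arbitrary approximately optimal allocations. That theorem is false as stated, and we prove it under the added condition that the empirical best arm receives enough weight.
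\end{abstract}

\section{Introduction}

In best arm identification (BAI), a learner draws samples from $K\ge2$ arms with unknown means $\bP=(P_1,\dots,P_K)$ and recommends an arm $J(T)$ after $T$ rounds. The best arm $i^*=i^*(\bP)$ is assumed unique, and performance is measured by the probability of error $\PoE_T(\bP)=\Prob[J(T)\ne i^*]$. An algorithm is \emph{anytime} if it does not use $T$.

Komiyama, Jang and Honda \cite{KJH} introduced Almost Tracking, an anytime algorithm that keeps every sample and eliminates no arm. Their main result \cite[Theorem 6]{KJH} is that, with a closed-form allocation, it attains the minimax error exponent up to a universal constant. Their proof has three parts. The first is a pathwise tracking inequality, obtained from amortized weights, a variance decomposition and Gaussian elimination on a large matrix. The second is a large deviation bound that counts batch histories. The third analyzes a non-convex minimization through a chain of reductions. Here one supermartingale replaces the first two parts, and an extremal choice of a single arm replaces the third.

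\paragraph{Summary of our results:}
\begin{itemize}
\item We include the standard argument that no algorithm has rate above $4/\log K$ (Section~\ref{sec:char}).
\item For any allocation bounded away from zero, we bound the error of Almost Tracking in terms of a cost that involves two vectors, the current and the final empirical means (Section~\ref{sec:track}).
\item We bound this cost for the closed-form allocation. This completes the proof of the main theorem (Theorem~\ref{thm:main} in Section~\ref{sec:opt}).
\item As a byproduct, we correct the statement for general allocations, \cite[Theorem 4]{KJH} (Section~\ref{sec:general}). The main theorem does not depend on this section or on the appendices.
\end{itemize}

\subsection{Minimax optimality}

Let $\Delta_i=P_{i^*}-P_i$ and $H_1(\bP)=\sum_{i\ne i^*}\Delta_i^{-2}$. We use the criterion of \cite{KTH,KJH}.

\begin{definition}[Rate and rate-optimality]
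For unit-variance Gaussian rewards, the \emph{rate} of an algorithm $\EA$ is
\[
R_\EA=\inf_{\bP}\,H_1(\bP)\liminf_{T\to\infty}\frac1T\log\frac1{\PoE_T(\bP)},
\]
where $\bP$ ranges over the vectors with a unique best arm. The algorithm is \emph{rate-optimal} if $R_\EA\ge CR_{\EA^*}$ for all $K$ and all algorithms $\EA^*$, with a universal constant $C>0$.
\end{definition}

\subsection{Sub-Gaussian rewards}

Rewards are independent, and identically distributed within each arm. Our finite-time bounds only require that a reward $X$ of arm $i$ satisfies $\Ex\exp(\lambda(X-P_i))\le\exp(\lambda^2/2)$ for all $\lambda\in\Real$. We use this assumption through the classical mixture function
\[
\phi(s,v):=\frac1{\sqrt v}\exp\Big(\frac{s^2}{2v}\Big)
=\frac1{\sqrt{2\pi}}\int_\Real\exp\Big(\lambda s-\frac{\lambda^2v}2\Big)\,d\lambda
\qquad(v>0).
\]
If $\xi$ is a sum of $m$ centered rewards, taking the expectation under the integral gives
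\begin{equation}\label{eq:mix}
\Ex\,\phi(s+\xi,v)\le\phi(s,v-m)\qquad(v>m).
\end{equation}

\subsection{Related work}

\paragraph{Fixed-budget BAI}
Successive Rejects \cite{ABM} and Sequential Halving \cite{KKS} have rate of order $1/\log K$ when $T$ is known. Carpentier and Locatelli \cite{CL} showed that the logarithm is unavoidable by reflecting one arm about the best mean, and we reuse their construction in Sections~\ref{sec:char} and~\ref{sec:general}. Khair and Komiyama \cite{KhK} recently showed that the optimal rate is asymptotic to $1/(2\log K)$. Their algorithm is an elimination rule that requires $T$.

\paragraph{Tracking algorithms}
Tracking the solution of a one-shot game was proposed in \cite{KTH}. Li and Wan \cite{LW} characterize when tracking a prescribed allocation forces a zero exponent. The closest work is \cite{KJH} itself, and we know of no other analysis of Almost Tracking. Besides the algorithm and the allocation, we take two ideas from that paper: past samples of a well-sampled arm can stand in for new ones, and the normalizer of the allocation is bounded by a harmonic sum.

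\paragraph{Mixture martingales}
The function $\phi$ and inequality \eqref{eq:mix} belong to the method of mixtures of Robbins and Siegmund \cite{RS}. Products of such martingales over arms are used in \cite{KK}. In the usual application, $v$ grows like the number of samples. We let it grow faster, and the resulting negative drift controls the estimation errors along the whole run.

\section{Characterizing the optimal rate}\label{sec:char}

An \emph{allocation} is a measurable map $\bw$ from $\Real^K$ to the probability simplex. Let $i^*(\bQ)$ be the set of maximizers of $\bQ$. The value of $\bw$ in the one-shot game of \cite{KTH}, and the value of the game, are
\[
\rho(\bw):=\inf_{\bP,\bQ:\,i^*(\bP)\notin i^*(\bQ)}H_1(\bP)\sum_iw_i(\bQ)\frac{(Q_i-P_i)^2}2,
\qquad
\Rgo:=\sup_{\bw}\rho(\bw).
\]
The following converse is a Gaussian version of the one in \cite{CL}. See \cite{KhK} for a sharper bound on $R_\EA$.

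\begin{thm}[Converse]\label{thm:conv}
Every algorithm $\EA$, anytime or not, has $R_\EA\le4/\log K$. Moreover, $\Rgo\le4/\log K$.
\end{thm}

\begin{proof}
Let $\bP=(0,-1,\dots,-(K-1))$. For $1\le j<K$, obtain $\bP^{(j)}$ by moving the mean of arm $j+1$ from $-j$ to $j$. Then $H_1(\bP^{(j)})\le\sum_{l\ge0}(j+l)^{-2}\le2/j$.

Suppose that $0<R<R_\EA$. Let $p$ and $q$ be the probabilities of $\{J(T)=1\}$ under $\bP$ and $\bP^{(j)}$. Then $p\to1$, and $q\le\exp(-RTj/2)$ for large $T$. Write $N_i(T)$ for the number of draws of arm $i$. The chain rule and data processing for the KL divergence \cite[Lemma 1]{KCG} give
\[
2j^2\,\Ex_{\bP}N_{j+1}(T)\ge p\log(1/q)-\log2\ge(1-o(1))\,RTj/2.
\]
Dividing by $2j^2T$ and summing over $j$ yields $1\ge\frac R4\sum_{j<K}\frac1j\ge\frac R4\log K$.

For the game, take $\bP^{(j)}$ as the true means and $\bP$ as the empirical means. This gives $\rho(\bw)/(4j)\le w_{j+1}(\bP)$, and we again sum over $j$.
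\end{proof}

\section{Addressing trackability with a supermartingale}\label{sec:track}

We first recall the algorithm of \cite{KJH}. Its inputs are an allocation $\bw$, a batch size $N\ge2K$ and a parameter $\Csuf\in(0,1)$. Let $\bar\bQ_b$ be the vector of empirical means of all samples in the first $b$ batches.

\paragraph{Almost Tracking}
\begin{enumerate}
\item Batch $1$ has weights $w_{1,i}=1/K$.
\item After batch $b$, arm $i$ is \emph{insufficient} if $\frac1b\sum_{b'\le b}w_{b',i}\le w_i(\bar\bQ_b)/\Csuf$. At least one arm is insufficient. The weights $w_{b+1,i}$ sum to one, are proportional to $w_i(\bar\bQ_b)$ on the insufficient arms, and vanish elsewhere.
\item In batch $b$, let $K_b$ be the number of arms of positive weight. Each of them receives $1+\lfloor w_{b,i}(N-K_b)\rfloor$ draws. The rest of the $N$ draws are assigned at random according to the weights. The schedule of a batch is fixed when the batch starts.
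\item When stopped, the algorithm recommends an empirical best arm.
\end{enumerate}

Let $n_{b,i}$ be the number of draws of arm $i$ in the first $b$ batches, and let $m_{b,i}=n_{b+1,i}-n_{b,i}$. Step 3 gives arm $i$ at least $Nw_{b,i}/2$ draws in batch $b$. Hence $n_{1,i}\ge N/(2K)$ and, whenever batch $b+1$ is completed,
\begin{equation}\label{eq:key}
\max\Big\{m_{b,i},\,\frac{n_{b,i}}b\Big\}\ge\frac N2\,w_i(\bar\bQ_b).
\end{equation}
Indeed, the first term suffices for an insufficient arm, and the second suffices for any other arm. The next theorem uses no other lower bounds on the counts.

\begin{definition}[Two-point cost]
Let $\Alt(\bP)$ be the set of vectors $\bQ'$ with $Q'_j\ge Q'_{i^*}$ for some $j\ne i^*$. Define
\[
\Gamma(\bP):=\inf_{\bQ\in\Real^K,\ \bQ'\in\Alt(\bP)}\ \sum_iw_i(\bQ)\big[(Q_i-P_i)^2+(Q'_i-P_i)^2\big].
\]
\end{definition}

Here $\bQ$ stands for the empirical means during the run, which determine the weights, and $\bQ'$ stands for the final ones. Only $\bQ'$ has to be misleading.

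\begin{thm}[Trackability]\label{thm:track}
Suppose that $w_i(\bQ)\ge\wmin>0$ for all $i$ and $\bQ$, and that $B:=\lfloor T/N\rfloor\ge2/\wmin$. Then Almost Tracking satisfies
\[
\PoE_T(\bP)\le(3T)^{K/2}\exp\Big(-\frac{T\,\Gamma(\bP)}{160}\Big).
\]
\end{thm}

\begin{proof}
Since $\wmin\le1/K$, we have $B\ge2K\ge4$. Truncate batch $B+1$ at round $T$, so that $\bar\bQ_{B+1}$ is the final vector of empirical means. This last batch may be empty. Put
\[
e_{b,i}=\bar Q_{b,i}-P_i,\qquad S_{b,i}=n_{b,i}e_{b,i},\qquad v_{b,i}=\Big(2+\frac{b-1}B\Big)n_{b,i}\le3n_{b,i}
\qquad(1\le b\le B+1).
\]
Let $u_{b,i}=\frac{bN}{2B}\,w_i(\bar\bQ_b)$ for $1\le b<B$, and let $u_{B,i}=0$. We omit the index $i$ in statements about a single arm.

\medskip\noindent\textbf{Counts.}
For $1\le b\le B$ we have
\begin{equation}\label{eq:u}
u_b\le m_b+n_b/B\qquad\text{and}\qquad u_b\le n_b.
\end{equation}
The first bound follows from \eqref{eq:key} on multiplying by $b/B$. For the second, note that $n_1\ge N/B$ and that the right side of \eqref{eq:key} is at least $N/B$. Thus $n_{b+1}\ge\min\{n_b+N/B,\ bN/B\}$ for $b<B$, and induction gives $n_b\ge bN/(2B)\ge u_b$.

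\medskip\noindent\textbf{Drift.}
Let $\EF_b$ be generated by the first $b$ batches and the schedule of batch $b+1$. By \eqref{eq:u},
\[
v_{b+1}-m_b=v_b+n_b/B+(1+b/B)\,m_b\ge v_b+u_b.
\]
Since $\phi$ decreases in its second argument, \eqref{eq:mix} gives
\begin{align*}
\Ex[\phi(S_{b+1},v_{b+1})\mid\EF_b]\le\phi(S_b,v_b+u_b)
&\le\phi(S_b,v_b)\exp\Big(-\frac{u_bS_b^2}{2v_b(v_b+u_b)}\Big)\\
&\le\phi(S_b,v_b)\exp\Big(-\frac{u_be_b^2}{24}\Big).
\tag{by $v_b\le3n_b$, $u_b\le n_b$}
\end{align*}
Given $\EF_b$, the new rewards of different arms are independent. Therefore
\[
M_b:=\prod_i\phi(S_{b,i},v_{b,i})\cdot\exp\Big(\frac1{24}\sum_{b'<b}\sum_iu_{b',i}\,e_{b',i}^2\Big)
\]
is a supermartingale. Applying \eqref{eq:mix} to the first batch, we get $\Ex M_{B+1}\le\Ex M_1\le\prod_i\phi(0,n_{1,i})\le1$.

\medskip\noindent\textbf{Error event.}
Summing the first bound in \eqref{eq:u} gives $\sum_{b<B}u_b\le2n_{B+1}$, so
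\[
\phi(S_{B+1},v_{B+1})=\frac{\exp(n_{B+1}e_{B+1}^2/6)}{\sqrt{3n_{B+1}}}
\ge\frac1{\sqrt{3T}}\exp\Big(\frac1{24}\sum_{b<B}u_b\,e_{B+1}^2\Big).
\]
If the recommendation is wrong, then $\bar\bQ_{B+1}\in\Alt(\bP)$. The definition of $\Gamma$, applied to each pair $(\bar\bQ_b,\bar\bQ_{B+1})$, then gives
\[
\log\big((3T)^{K/2}M_{B+1}\big)
\ge\frac1{24}\sum_{b<B}\sum_iu_{b,i}\big(e_{b,i}^2+e_{B+1,i}^2\big)
\ge\frac{\Gamma(\bP)}{24}\sum_{b<B}\frac{bN}{2B}
=\frac{(B-1)N\,\Gamma(\bP)}{96}.
\]
Finally, $(B-1)N\ge\frac35(B+1)N\ge\frac35T$ because $B\ge4$. Markov's inequality completes the proof.
\end{proof}

\section{Addressing optimization with a single arm}\label{sec:opt}

We now turn to the closed-form allocation of \cite{KJH}. Given $\bQ$, label the arms so that $Q_1\ge\dots\ge Q_K$. Let $g_i=Q_1-Q_i$ and $G_i=\max\{g_i,g_2\}$. With the convention $0/0=1$, define
\begin{equation}\label{eq:w}
F(r)=\sum_{j=1}^K\Big(\frac r{r+g_j}\Big)^2,\qquad
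D_i=F(G_i)-\frac14,\qquad
Z=\sum_i\frac1{D_i},\qquad
w_i(\bQ)=\frac1{D_iZ}.
\end{equation}
The function $F$ is nondecreasing on $[0,\infty)$. If $Q_1>Q_2$, then $D_i=g_i^2\sum_{j\ne i}(g_i+g_j)^{-2}$ for $i\ge2$ and $D_1=\min_{i\ge2}D_i$, which is exactly the definition in \cite{KJH}. Ties have probability zero for Gaussian rewards, so the two algorithms then coincide almost surely. Appendix~\ref{app:ties} discusses rewards with atoms.

In the sum $F(G_i)$, the term $j=1$ equals $1$ and the terms $j=2,\dots,i$ are at least $1/4$. Hence $(i+2)/4\le D_i\le K$, and so
\begin{equation}\label{eq:Z}
D_i\ge D_2\ge1,\qquad
Z\le\sum_{i=1}^K\frac4{i+2}\le4\log\frac{K+2}2\le4\log K,\qquad
w_i(\bQ)\ge\frac1{4K\log K}.
\end{equation}

The next lemma shows that one arm already accounts for the required two-point cost. Among the arms whose error is comparable to their empirical gap or larger, we choose the one with the largest error. Up to a constant factor, each true gap is then at most the empirical gap plus this error, which forces $H_1(\bP)$ to be large.

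\begin{lem}[Stability]\label{lem:stab}
Let $\bQ\in\Real^K$, $\bQ'\in\Alt(\bP)$ and $d_i=\max\{|Q_i-P_i|,|Q'_i-P_i|\}$. For the allocation \eqref{eq:w}, some arm $k$ satisfies
\[
w_k(\bQ)\,d_k^2\ge\frac1{400\,H_1(\bP)\log K}.
\]
\end{lem}

\begin{proof}
Call arm $i$ \emph{displaced} if $d_i\ge G_i/4$. Suppose that no arm is displaced. Then $|P_i-Q_i|$ and $|Q'_i-Q_i|$ are less than $G_i/2$ for all $i$. Since $G_1\le G_j=Q_1-Q_j$ for $j\ge2$, arm $1$ is the unique best arm of both $\bP$ and $\bQ'$. This contradicts $\bQ'\in\Alt(\bP)$.

Let $k$ be a displaced arm with the largest $d_k$, and put $r=4d_k\ge G_k\ge g_2$. Every arm, displaced or not, satisfies
\[
d_i\le\tfrac14\max\{r,G_i\}=\tfrac14\max\{r,g_i\}\le\tfrac14(r+g_i).
\]
Hence $P_{i^*}\le Q_1-g_{i^*}+d_{i^*}\le Q_1+r/4$, and for every $i$,
\[
\Delta_i\le r/4+g_i+d_i\le\tfrac54(r+g_i).
\]
In particular $r>0$, because $g_1,g_2\le r$ and one of $\Delta_1,\Delta_2$ is positive. Using $r\ge G_k$ and $D_k\ge1$, we obtain
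\[
25\,d_k^2\,H_1(\bP)=\sum_{i\ne i^*}\Big(\frac{5r}{4\Delta_i}\Big)^2
\ge\sum_{i\ne i^*}\Big(\frac r{r+g_i}\Big)^2
\ge F(r)-1\ge D_k-\frac34\ge\frac{D_k}4.
\]
Dividing by $25H_1(\bP)D_kZ$ and using $Z\le4\log K$ proves the lemma.
\end{proof}

\begin{thm}[Rate-optimality of Almost Tracking]\label{thm:main}
Let $K\ge2$, $\Csuf\in(0,1)$, $N\ge2K$ and $\lfloor T/N\rfloor\ge8K\log K$. For sub-Gaussian rewards with a unique best arm, Almost Tracking with the allocation \eqref{eq:w} satisfies
\[
\PoE_T(\bP)\le(3T)^{K/2}\exp\Big(-\frac{T}{64000\,H_1(\bP)\log K}\Big).
\]
In particular, the algorithm is rate-optimal for $H_1$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:stab} gives $\Gamma(\bP)\ge1/(400H_1(\bP)\log K)$. By \eqref{eq:Z}, Theorem~\ref{thm:track} applies with $\wmin=1/(4K\log K)$ and yields the bound. The rate is therefore at least $1/(64000\log K)$, while no algorithm has rate above $4/\log K$ by Theorem~\ref{thm:conv}.
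\end{proof}

\begin{remark}[Range of parameters]
Theorem~\ref{thm:main} contains \cite[Theorem 6]{KJH}, which assumes $N=\omega(K)$ and $T=\omega(NK\log K)$. The batch size may be fixed or may grow with $T$. For fixed $N$, which is the anytime case, the counting argument of \cite[Appendix E]{KJH} leaves a term of order $(TK/N)\log N$ in the exponent. That term is linear in $T$ and dominates when $H_1(\bP)$ is large. The corresponding term here is $\frac K2\log(3T)$.
\end{remark}

\section{Rate of general allocations and comparison with the original analysis}\label{sec:general}

Following \cite{KJH}, call $\bw$ a \emph{constant-factor approximation} if $\rho(\bw)\ge C\Rgo$ for a universal $C>0$. Lemma~\ref{lem:stab} with $\bQ'=\bQ$, together with Theorem~\ref{thm:conv}, shows that the allocation \eqref{eq:w} satisfies
\begin{equation}\label{eq:approx}
\rho(\bw)\ge\frac1{800\log K}\ge\frac{\Rgo}{200}.
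\end{equation}
This recovers \cite[Theorem 5]{KJH}.

Theorem 4 of \cite{KJH} asserts that Almost Tracking is rate-optimal with \emph{every} constant-factor approximation that has $\wmin>0$, for large $K$ and $N=\Omega(K(\log K)^3)$. It rests on the pathwise inequality \cite[Theorem 3]{KJH}. The last step in the proof of that inequality bounds the cost at each $\bar\bQ_b$ by an infimum over misleading vectors. However, $\bar\bQ_b$ need not be misleading, even when the final recommendation is wrong. This is why we work with two points, and the assertion does fail without a further hypothesis.

\begin{thm}[An approximation that is not rate-optimal]\label{thm:counter}
For each $K\ge3$ there is an allocation with $\wmin>0$ and $\rho(\bw)\ge\Rgo/200$ for which Almost Tracking, with $N=K^2$ and $\Csuf=1/2$, has rate $O(1/K)$.
\end{thm}

The proof is in Appendix~\ref{app:counter}. The allocation used there neglects the empirical best arm, and it is enough to rule this out.

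\begin{thm}[Rate-optimality for general allocations]\label{thm:general}
Let $\wmin>0$ and $\kappa\in(0,1]$. Suppose that $w_\ell(\bQ)\ge\kappa\max_jw_j(\bQ)$ whenever $\ell$ is the unique best arm of $\bQ$. Then, for all $N\ge2K$ and $\Csuf\in(0,1)$, Almost Tracking has rate at least $\kappa\rho(\bw)/1280$. It is therefore rate-optimal if $\bw$ is a constant-factor approximation and $\kappa$ is universal.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:track} uses $\Gamma$ only at $\bQ=\bar\bQ_b$. For Gaussian rewards we may thus restrict the infimum to vectors $\bQ$ with a unique best arm $\ell$. Write $w_i=w_i(\bQ)$, $e_i=Q_i-P_i$ and $e'_i=Q'_i-P_i$.

If $\ell\ne i^*$, then $\sum_iw_ie_i^2\ge2\rho(\bw)/H_1(\bP)$ by the definition of $\rho$.

If $\ell=i^*$, take $j\ne i^*$ with $Q'_j\ge Q'_{i^*}$. Then $\Delta_j\le|e'_j|+|e'_{i^*}|$, so $\kappa w_j\Delta_j^2\le2\sum_iw_i(e'_i)^2$. Obtain $\bP'$ from $\bP$ by raising $P_j$ by $2\Delta_j$. Its best arm is $j$, and
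\[
H_1(\bP')=\Delta_j^{-2}+\sum_{i\ne j,i^*}(\Delta_i+\Delta_j)^{-2}\le H_1(\bP).
\]
Applying the definition of $\rho$ to $(\bP',\bQ)$ gives
\[
\frac{2\rho(\bw)}{H_1(\bP)}\le\sum_iw_i(Q_i-P'_i)^2\le2\sum_iw_ie_i^2+8w_j\Delta_j^2\le\frac{16}\kappa\sum_iw_i\big(e_i^2+(e'_i)^2\big).
\]
In both cases the two-point cost is at least $\kappa\rho(\bw)/(8H_1(\bP))$, which gives the stated rate. The last claim follows from Theorem~\ref{thm:conv}, since $\Rgo\ge1/(800\log K)$ by \eqref{eq:approx}.
\end{proof}

Any allocation can be made to satisfy the hypothesis with $\kappa=1$ by averaging it with the point mass on an empirical best arm. This costs at most a factor of two in $\rho(\bw)$ and $\wmin$.

\section{Conclusion}

We have derived the rate-optimality of Almost Tracking from the counting property \eqref{eq:key}, a supermartingale, and an inequality for a single arm. We have not optimized the constant, which is far from the one available when $T$ is known \cite{KhK}. The argument does not cover the Simple Tracking rule of \cite{KJH}, for which we have no analogue of \eqref{eq:key}.

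\appendix

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Let $\bP^\circ=(1,0,\dots,0)$ and $U=\{\bQ:\max_i|Q_i-P^\circ_i|\le1/(8K)\}$. On $U$, set $w_1=1/K^2$ and $w_i=(K+1)/K^2$ for $i\ge2$. Outside $U$, use the allocation \eqref{eq:w}.

\paragraph{The allocation is a constant-factor approximation.}
By \eqref{eq:approx}, it suffices to treat $\bQ\in U$. Let $\bP$ have best arm $j\ne1$, and put $e_i=Q_i-P_i$ and $c=\sum_iw_ie_i^2$. Since $e_1-e_j\ge Q_1-Q_j\ge1/2$, we have $c\ge1/(8K^2)$. For $i\notin\{1,j\}$, both $w_i$ and $w_j$ are at least $1/K$, so
\[
\Delta_i\le|e_i|+|e_j|+\frac1{4K}\le\sqrt{2Kc}+\sqrt c\le3\sqrt{Kc}.
\]
Hence $H_1(\bP)\,c/2\ge(K-2)/(18K)\ge1/54\ge1/(800\log K)$.

\paragraph{Under $\bP^\circ$, arm 1 is rarely drawn.}
By \eqref{eq:key}, every arm is drawn infinitely often. Thus, almost surely, $\bar\bQ_b\in U$ for all large $b$. From then on, $W_b:=\sum_{b'\le b}w_{b',1}$ increases only when $W_b\le2b/K^2$, and then by at most one. So $\limsup_bW_b/b\le2/K^2$ almost surely.

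At most $K_b$ draws of batch $b$ are assigned at random. Given the weights, arm $1$ therefore receives at most $1+Nw_{b,1}$ draws of that batch in expectation. Since $W_b/b\le1$ and $N=K^2$, the reverse Fatou lemma gives $\limsup_b\Ex[n_{b,1}]/b\le3$.

\paragraph{A short run of low rewards causes an error.}
Generate the reward sequence of each arm in advance. Put $n=12b$, and let $E_b$ be the event that
\begin{itemize}
\item $n_{b,1}\le n$,
\item the first $n$ rewards of arm $1$ have average at most $2$, and
\item for all $l\ge n_{b,2}$, the first $l$ rewards of arm $2$ have average greater than $-1$.
\end{itemize}
By Markov's inequality and the strong law of large numbers, $\Prob[E_b]\ge1/2$ for large $b$. The event $E_b$ does not depend on the rewards of arm $1$ after the $n$th. It is thus independent of the event that the next $n+N$ rewards of arm $1$ are all at most $-4$. The latter has probability $p^{n+N}$, where $p>0$ is the probability that a standard normal variable is at most $-5$.

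Suppose that both events occur, and let $b'>b$ be the first batch with $n_{b',1}\ge2n$. Then $n_{b',1}<2n+N$, so $\bar Q_{b',1}\le-1<\bar Q_{b',2}$ and the recommendation at round $b'N$ is wrong. Consequently, for all large $b$,
\[
\sum_{b'>b}\PoE_{b'N}(\bP^\circ)\ge\tfrac12\,p^{12b+N}.
\]
If $\lambda>0$ and $\PoE_T(\bP^\circ)\le\exp(-\lambda T)$ for all large $T$, then the left side is $O(\exp(-\lambda bN))$ as $b\to\infty$. This forces $\lambda\le12\log(1/p)/K^2$. Since $H_1(\bP^\circ)=K-1$, the rate is at most $12\log(1/p)/K$.\qed

\section{Multiple empirical best arms}\label{app:ties}

When several arms share the largest empirical mean, \cite{KJH} gives them the smallest $D_i$ of the remaining arms. Formula \eqref{eq:w} instead gives them $F(0)-1/4$, where $F(0)$ is the number of tied arms. The choice is irrelevant for rewards without atoms. For rewards with atoms, the bound of Theorem~\ref{thm:main} fails under the former rule, as the following example shows.

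Let arm $1$ pay $2$ with probability $\delta=K^{-1/2}$ and $1$ otherwise. Let arm $2$ always pay $1$, and let the other arms always pay $0$. These rewards are sub-Gaussian, and $H_1\le2K$. Take $N$ divisible by $K$ and $T$ divisible by $N$. At $\bQ=(1,1,0,\dots,0)$ the former rule is uniform, so with probability $(1-\delta)^{T/K}$ arms $1$ and $2$ pay $1$ throughout the run. For one of the two labelings of these arms, the final tie is broken wrongly with probability at least $1/2$ for infinitely many $T$. The normalized exponent on that instance is at most $2\log\frac1{1-\delta}=O(K^{-1/2})$.

\end{document}
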